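# Packet Reordering Turns Robust Gradient Tracking into Gradient Ascent Unless a Graph Has a Single Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R-FAST method minimizes a sum of local objectives over two communication graphs with a common root, under asynchrony and packet loss. Like related methods, it stamps its packets and ignores those that arrive late. We ask whether the stamps are needed, and answer the question for every topology. If both graphs have several roots, as on every strongly connected network, a periodic pattern of lost and swapped packets makes the unstamped method *maximize* the objective for every small step size. If either graph has a single root, the method converges under arbitrary bounded reordering, geometrically for strongly convex objectives and at rate $O(1/\sqrt K)$ for non-convex ones. When the consensus and tracking weights are damped by factors $\epsilon$ and $\delta$, the largest safe delay is $\Theta(\delta^{-1}\log(2+\delta/\epsilon))$. Finally, the failure extends to a general class of leaderless linear methods. The state dimension needed to tolerate reordering is exactly the number of distinct eigenvalues of the mixing matrix other than one.

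## I. Introduction

Large learning tasks are often split among $n\ge2$ workers, which jointly solve

$$\min_{x\in\mathbb R^p}F(x)\triangleq\sum_{i=1}^nf_i(x).\tag{1}$$

Worker $i$ can sample stochastic gradients of $f_i$ only. Gradient tracking removes the bias caused by heterogeneous data, and running sums let it survive packet loss. Each node transmits the total of what it has pushed so far, and the receiver subtracts the total it saw last. The R-FAST method of Zhu, Tian, Huang, Xu and He [1] combines these ideas. It runs without synchronization and needs only two spanning trees with a common root.

R-FAST also accepts packets in any order. It does so by attaching an ever-growing counter to each packet and using only the newest one. There are good reasons to expect that these stamps could be dropped. Consensus and small-step gradient methods converge under bounded delays whatever the order of arrival [2], [3]. Moreover, an old running sum only takes back some gradient information, which a later packet restores.

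We show that this expectation is false in general, and that the roots of the two graphs decide when it holds. Our contributions are the following.

1) **Reversal of descent.** If both graphs have at least two roots, an explicit schedule turns unstamped R-FAST into a convergent method for *maximizing* $F$. On a ring with weights $1/3$, it suffices to deliver the packets in the order $1,0,5,4,9,8,\dots$ (Theorem 2).

2) **Convergence without stamps.** On every other topology, the method converges under all bounded schedules, with no bound on data heterogeneity (Theorem 1). A single node can enforce this condition by changing its own weights.

3) **Sharp delay margin.** We determine, up to constant factors, how much reordering damped weights can absorb. Damping the tracker increases the margin linearly, whereas damping the consensus step increases it only logarithmically (Theorem 3).

4) **A barrier for leaderless methods.** We find the exact state dimension needed by any method in a general linear class in which all nodes follow the same rule. It is $\lfloor n/2\rfloor$ on the undirected ring and $n-1$ on the directed ring (Theorem 4).

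## II. Related Work

### A. On the Order of Messages

The partially asynchronous model of Tsitsiklis, Bertsekas and Athans [2], [3] bounds the age of received values but does not require them to arrive in order. Lubachevsky and Mitra [4] treated asynchronous iterations with a nonnegative matrix of unit spectral radius. Our mixing estimates are of this classical kind.

Running sums are due to Hadjicostis, Vaidya and Domínguez-García [5]. The asynchronous optimization methods built on them restore order before using a packet. ASY-SONATA [6] has an explicit purging step, RASGP [7] discards outdated messages, and R-FAST [1] selects the largest stamp. Their analyses represent undelivered information as nonnegative mass on an augmented graph, which is no longer possible under reordering. To our knowledge, neither a convergence theorem nor a counterexample was known for these methods without restored order.

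### B. On Robustness

The common-root condition comes from the push-pull method of Pu *et al.* [8]. Its limits over time-varying graphs were recently studied by Wang *et al.* [9]. Pu [10] obtained robustness to link noise in synchronous networks by tracking cumulative gradients and damping the weights. Our recursion (3) is a delayed form of that tracker, and we use the same damping.

Sundararajan, Van Scoy and Lessard [11] described linear distributed methods through their transfer functions. Donato Ridgley, Freeman and Lynch [12] used this description to design methods that recover from faults and lost packets. We use it to prove a lower bound. The matching construction borrows the minimal-polynomial idea of finite-time consensus [13].

## III. Preliminary

### A. Network Model

For a nonnegative matrix $M$, the graph $\mathcal G(M)$ has an edge from $j$ to $i$ when $M_{ij}>0$. A *root* is a node from which every node can be reached. Let $\mathcal R_W$ and $\mathcal R_A$ be the sets of roots of $\mathcal G(W)$ and $\mathcal G(A^\top)$. We keep the assumptions of [1].

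**Assumption 1 (Weights).** $W$ is row-stochastic, $A$ is column-stochastic, and both have positive diagonals.

**Assumption 2 (Graphs).** $\mathcal R\triangleq\mathcal R_W\cap\mathcal R_A\ne\varnothing$.

### B. Roots and Perron Weights

We have $\mathcal R_W=\{r\}$ exactly when $w_{rr}=1$, and $\mathcal R_A=\{r\}$ exactly when $a_{rr}=1$.

We also use the following standard facts about finite Markov chains. The eigenvalue $1$ of $A$ is simple, and the stochastic vector $\pi=A\pi$ is positive exactly on $\mathcal R_A$. We have $a_{ij}=0$ for $j\in\mathcal R_A$ and $i\notin\mathcal R_A$. The restriction $A_0$ of $A$ to the nodes outside $\mathcal R_A$ has spectral radius less than one. Finally,

$$\tilde a_{ij}\triangleq a_{ij}\pi_j/\pi_i,\qquad i,j\in\mathcal R_A,$$

defines an irreducible row-stochastic matrix $\tilde A$.

## IV. The Unstamped R-FAST Algorithm

Each node runs R-FAST, but on each link it uses whichever packet arrived last. We write $g_i^k$ for the stochastic gradient that node $i$ holds at its point $x_i^k$. All nodes start from a common point, taken as the origin.

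**Algorithm 1 (Unstamped R-FAST, global view).** Set $x_i^0=0$, $z_i^0=g_i^0$ and $\tilde\rho_{ij}^0=0$. Set $v_i^k=\rho_{ij}^k=0$ for $k\le0$. At iteration $k$, the active node $i=i^k$ performs the following steps, and all other variables keep their values.

**(S1) Descent and consensus:**
$$v_i^{k+1}=x_i^k-\gamma z_i^k,\qquad x_i^{k+1}=w_{ii}v_i^{k+1}+\sum_{j\ne i}w_{ij}v_j^{k-d_{v,j}^k}.$$

**(S2) Tracking:** sample $g_i^{k+1}$, set $\tilde\rho_{ij}^{k+1}=\rho_{ij}^{k-d_{\rho,j}^k}$, and compute
$$z_i^{k+1/2}=z_i^k+\sum_{j\ne i}\big(\tilde\rho_{ij}^{k+1}-\tilde\rho_{ij}^k\big)+g_i^{k+1}-g_i^k.$$

**(S3) Push:**
$$z_i^{k+1}=a_{ii}z_i^{k+1/2},\qquad\rho_{ji}^{k+1}=\rho_{ji}^k+a_{ji}z_i^{k+1/2}\quad(j\ne i).$$

A *schedule* is a choice of the active nodes and delays, fixed independently of the samples.

**Assumption 3 (Asynchrony).** Every node is active in any $T$ consecutive iterations, and all delays lie in $\{0,\dots,D\}$.

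**Remark 1.** Stamps make the schedule *ordered*, meaning that $k-d^k$ never decreases on a link. The global view and the asynchrony assumption of [1] do not list this property, which is inherited there from the stamp rule. Theorem 2 shows that it cannot be omitted.

**Remark 2.** Our negative results use only *lock-step* schedules, in which nodes $1,\dots,n$ act once per round. For these schedules, a superscript $t$ denotes a value at the start of round $t$, and *packet $\tau$* is $v^\tau$ or $\rho^\tau$. The delay is at most $d$ if round $t$ reads only packets numbered from $t-d$ to $t$. Assumption 3 then holds with $T=n$ and $D=n(d+1)$.

## V. Convergence Analysis

The *spread* of a vector is its largest entry minus its smallest. The constants $C,c>0$ and $\lambda\in(0,1)$ may change from line to line. They do not depend on $\gamma$, the objectives or the noise.

**Sketch of Proofs.**

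i) For small $\gamma$, a weighted average of the iterates takes gradient steps of size $\gamma\alpha^k$. The *gain* $\alpha^k$ depends only on the weights and the schedule.

ii) The gain is a nonnegative consensus weight times the increment of an auxiliary sequence, which we call the *clock*. The clock always advances in the long run, but reordering can make it step backward.

iii) With a single root, either the consensus weight is constant or the clock never steps backward. With several roots, packet losses can concentrate the weight on the backward steps.

**Assumption 4 (Smoothness).** Each $\nabla f_i$ is $L_i$-Lipschitz, and $L\triangleq\sum_iL_i$.

**Assumption 5 (Noise).** Given the past, each new stochastic gradient is unbiased and has variance at most $\sigma^2$.

Assumptions 1–5 are in force in Sections V-A to V-D.

### A. Augmented System

#### 1) Consensus scheme

As in [1], [6], stack $h^k=[x^k;v^k;\dots;v^{k-D}]$. Step (S1) becomes

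$$h^{k+1}=\hat W^k\big(h^k-\gamma e_{i^k}(z_{i^k}^k)^\top\big),\tag{2}$$

where $\hat W^k$ is row-stochastic.

**Lemma 1.** There are stochastic vectors $\psi^k$ with $(\psi^{k+1})^\top\hat W^k=(\psi^k)^\top$ and
$$\|\hat W^{k-1}\cdots\hat W^l-\mathbf 1(\psi^l)^\top\|\le C\lambda^{k-l}.$$
The weight $\psi_i^k$ of $x_i^k$ is at least a constant $\eta>0$ if $i\in\mathcal R_W$, and is zero otherwise.

*Proof.* Let $\bar m$ be the least positive entry of $W$. Fix a root $r$ and follow the coefficient of $x_r^l$ when $\gamma=0$. For a node $i$ at distance $j$ from $r$, this coefficient is at least $\bar m^{k-l}$ in $x_i^k$ once $k\ge l+j(2T+D)$. The same bound holds in $v_i^k$ from $T$ iterations later.

These claims follow by induction on $j$. Indeed, $v_i^k$ copies a value of $x_i$ from the last $T$ iterations. Also, $x_i^k$ puts weight at least $\bar m$ on a value of its parent's $v$ from the last $T+D$ iterations.

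Hence, in any product of $K_0=n(2T+D)$ consecutive matrices, all entries of column $r$ are at least $\eta=\bar m^{K_0}$. Such a product multiplies the spread by at most $1-\eta$. This gives the limit and the lower bound. The zero weights arise because roots read only from roots. ∎

#### 2) Tracking scheme

Let $s_i^k$ be the sum of the vectors $z_i^{l+1/2}$ over the activations $l<k$ of node $i$, so that $\rho_{ji}^k=a_{ji}s_i^k$. Induction on (S2)–(S3) gives

$$z_i^k+(1-a_{ii})s_i^k=\sum_{j\ne i}\tilde\rho_{ij}^k+g_i^k.$$

Summing over $i$ yields the usual conservation law $\sum_iz_i^k+\sum_{i\ne j}(\rho_{ij}^k-\tilde\rho_{ij}^k)=\sum_ig_i^k$, whatever the order of arrival. For $i=i^k$, the same identity gives

$$s_i^{k+1}=a_{ii}s_i^k+\sum_{j\ne i}a_{ij}s_j^{k-d_{\rho,j}^k}+g_i^{k+1},\qquad z_i^{k+1}=a_{ii}\big(s_i^{k+1}-s_i^k\big).\tag{3}$$

Define the *clock* on $\mathcal R_A$ by $y^k=0$ for $k\le0$ and, when $i=i^k\in\mathcal R_A$,

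$$y_i^{k+1}=a_{ii}y_i^k+\sum_{j\ne i}\tilde a_{ij}y_j^{k-d_{\rho,j}^k}+1.\tag{4}$$

Let $\xi_i^k$ be $a_{ii}\pi_i$ times the change of $y_i$ at the last activation of $i$ before iteration $k$. Set $\xi_i^k=0$ if there is no such activation or if $i\notin\mathcal R_A$.

**Lemma 2.** The stack $[y^k;\dots;y^{k-D}]$ has spread at most $C$. Its minimum never decreases, and it grows by at least one every $T+D$ iterations. Moreover, there are deterministic coefficients $\Theta_{ij}^{kl}$ such that

$$z_i^k=\sum_{l=0}^k\sum_j\Theta_{ij}^{kl}g_j^l,\qquad|\Theta_{ij}^{kl}|\le C\lambda^{k-l},\qquad\Big|\sum_{l=0}^k\Theta_{ij}^{kl}-\xi_i^k\Big|\le C\lambda^k.\tag{P1}$$

*Proof.* Without the input $1$, recursion (4) contracts the spread geometrically, by the argument of Lemma 1. Superposing the inputs bounds the spread of $y$. Every newly computed value exceeds the current minimum by at least one, which gives the growth claim.

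Now consider (3) without input. Choose $b>0$ with $A_0b\le\theta b$ for some $\theta<1$. Outside $\mathcal R_A$, the largest stacked value of $|s_i|/b_i$ shrinks by the factor $\theta$ every $T+D$ iterations. On $\mathcal R_A$, the ratios $s_i/\pi_i$ follow the averaging recursion of $\tilde A$ with a geometrically vanishing input. Thus $s$ converges geometrically and its increments decay geometrically. Applied to a single impulse, this proves the bound on $\Theta$. (Before its first activation, which occurs within $T$ iterations, node $i$ has $z_i^k=g_i^0$.)

Finally, apply the constant input $e_j$. Since $e_j-\pi$ has sum zero, it equals $(I-A)b'$ for some $b'$. Then $s_i-b_i'-\pi_iy_i$ solves (3) without input, so its increments are $O(\lambda^k)$. This is the last bound. ∎

#### 3) The gain

Put $\bar x^k=(h^k)^\top\psi^k$, $\omega_i^k=\psi_i^k\mathbb 1\{i=i^k\}$ and $Z^k=\max_i\|z_i^k\|$. By (2) and Lemma 1,

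$$\bar x^0=0,\qquad\bar x^{k+1}=\bar x^k-\gamma\sum_i\omega_i^kz_i^k,\qquad|\omega_i^k|\le C,\tag{P2}$$

$$\|x_i^k-\bar x^k\|\le C\gamma\sum_{l<k}\lambda^{k-l}Z^l.\tag{P3}$$

**Definition 1.** The *gain* is $\alpha^k\triangleq\sum_i\omega_i^k\xi_i^k$. A schedule is *descending* if, for some $N$, every $N$ consecutive gains sum to at least $1$. It is *ascending* if, for some $N$, every $N$ consecutive gains sum to at most $-1$.

Write $\Delta=F(0)-\inf F$ and $R_0=\sum_i\|\nabla f_i(0)\|$.

**Proposition 1.** Let $\gamma\le c/L$, where the constants may also depend on $N$.

(a) If the schedule is descending and $F$ is $\mu$-strongly convex with minimizer $x^\star$, then
$$\mathbb E\|x_i^k-x^\star\|^2\le\frac C\mu(1-\gamma\mu)^{k/N}(\Delta+\gamma R_0^2)+\frac{C\gamma L\sigma^2}{\mu^2}.\tag{5}$$

(b) If the schedule is descending and $F$ is bounded below, then
$$\frac1K\sum_{k<K}\mathbb E\Big[\|\nabla F(x_i^k)\|^2+L^2\|x_i^k-\bar x^k\|^2\Big]\le C\Big(\frac{\Delta}{\gamma K}+\frac{R_0^2}K+\gamma L\sigma^2\Big).\tag{6}$$

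(c) If the schedule is ascending, then (a) and (b) hold with $-F$ in place of $F$. If instead $F$ itself is $\mu$-strongly convex and $x^\star\ne0$, then for all sufficiently small $\gamma$ and all multiples $k$ of $N$,
$$\mathbb E\|x_i^k-x^\star\|^2\ge\frac{\Delta}{2L}(1+\gamma\mu)^{k/N}.\tag{7}$$

*Proof.* See Appendix A. With exact gradients, the proof uses only smoothness and (P1)–(P3), so it applies to any method with these properties. ∎

### B. Single Root: Convergence

**Theorem 1.** If $|\mathcal R_W|=1$ or $|\mathcal R_A|=1$, then every schedule is descending. Hence (5) and (6) hold, with $N$, $C$ and $c$ depending only on $W,A,T,D$.

*Proof.* Suppose $\mathcal R_A=\{r\}$. Then $y_r$ counts the activations of $r$, so $\xi_r^k=1$ after the first one. All gains are nonnegative. For $k\ge T$, the gain is at least $\eta$ whenever $r$ is active.

Suppose $\mathcal R_W=\{r\}$. Then $w_{rr}=1$, so $\psi_r^k=1$ and the gains telescope. By Lemma 2,
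$$\sum_{l=k}^{k+N-1}\alpha^l\ge a_{rr}\pi_r\big(y_r^{k+N}-y_r^k\big)-C\ge\frac{a_{rr}\pi_rN}{T+D}-C.$$

In both cases, a sufficiently large $N$ works for all schedules. ∎

**Remark 3.** Choosing $\gamma$ of order $1/\sqrt K$ in (6) gives the rate $O(1/\sqrt K)$. Any common root $r$ can make Theorem 1 apply by ignoring incoming models, that is, by setting $w_{rr}=1$.

**Remark 4.** For an ordered schedule, subtracting consecutive updates in (4) shows by induction that the clock never decreases. Since $\psi_r^k\ge\eta$ for $r\in\mathcal R$, the schedule is descending on every topology. Thus (5) also covers stamped R-FAST. Its noise floor vanishes with $\gamma$, unlike the one in [1, Theorem 1].

### C. Several Roots: Gradient Ascent

For an integer $H\ge1$, consider two lock-step schedules, each applied identically on all links. Here $l=0,1,2,\dots$ indexes the periods.

* **Schedule I.** Rounds $2Hl,\dots,2Hl+H-1$ read $\rho$-packet $2Hl-H$. The next $H$ rounds read $\rho$-packet $2Hl-2H$. Every round reads the latest $v$-packet whose number is $1$ modulo $2H$.
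* **Schedule II.** The values $v$ and $\rho$ travel in the same packet. Rounds $4l$ and $4l+1$ read packet $4l-3$. Rounds $4l+2$ and $4l+3$ read packet $4l-4H$.

Both schedules only lose and reorder packets. Neither delivers a packet twice.

**Theorem 2.** Let $|\mathcal R_W|\ge2$ and $|\mathcal R_A|\ge2$. Put $w=\max_{i\in\mathcal R}w_{ii}<1$ and $a=\max_{i\in\mathcal R_A}a_{ii}<1$.

(i) Schedule I is ascending if $w^H+2a^H<1$.

(ii) Schedule II is ascending if $H(1-a)(1-w)^2>2$. If $w,a\le1/3$, it is already ascending for $H=1$.

*Proof.* We first derive a sign test for a schedule of period $J$. The differences $y^{t+J}-y^t$ solve (4) without input. They therefore converge geometrically to a common value $S$, and $S>0$ by Lemma 2. Hence the increments $y_i^t-y_i^{t-1}$ converge geometrically to a $J$-periodic sequence $u_i^t$ whose sum over a period is $S$.

Let $\psi_i^t$ be the weight of $x_i$ at its activation in round $t$. This sequence is also $J$-periodic. Up to a bounded error, the total gain over any number of periods is that number times
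$$\sum_{i\in\mathcal R}a_{ii}\pi_i\sum_{t\bmod J}\psi_i^tu_i^t.$$

The value $x_i^t$ affects the future only through $x_i^{t+1}$ and the packet $v_i^{t+1}$. Thus
$$\psi_i^t=w_{ii}\psi_i^{t+1}+\chi_i^t,\tag{8}$$
where $\chi_i^t\ge0$, and $\chi_i^t=0$ if that packet is never read. Solving (8) gives
$$\sum_{t\bmod J}\psi_i^tu_i^t=\frac1{1-w_{ii}^J}\sum_{t\bmod J}\chi_i^tE_i^t,\qquad E_i^t\triangleq\sum_{l=0}^{J-1}w_{ii}^lu_i^{t-l}.$$
For $i\in\mathcal R$ we have $\sum_t\chi_i^t=(1-w_{ii})\sum_t\psi_i^t>0$. It therefore suffices to show that $E_i^t<0$ whenever $i\in\mathcal R$ and packet $v^{t+1}$ is read.

Let $\tau(t)$ be the $\rho$-packet read in round $t$. In the periodic limit, (4) gives
$$u_i^{t+1}=a_{ii}u_i^t+\sum_{j\ne i}\tilde a_{ij}\big(y_j^{\tau(t)}-y_j^{\tau(t-1)}\big).\tag{9}$$

*Schedule I.* Within each half-period, (9) multiplies $u_i$ by $a_{ii}$ in each round. Let $Q_i=u_i^1+\dots+u_i^H$, so that the second half sums to $S-Q_i$. At $t\equiv0$, the difference in (9) equals $S+Q_j$. Multiplying that equation by $(1-a_{ii}^H)/(1-a_{ii})$ yields
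$$Q_i=a_{ii}^H(S-Q_i)+\frac{1-a_{ii}^H}{1-a_{ii}}\sum_{j\ne i}\tilde a_{ij}(S+Q_j).$$
At a node minimizing $Q_i$, this implies $2a_{ii}^HQ_i\ge S$. Hence $Q_i\ge S/(2a^H)$ for all $i\in\mathcal R_A$.

Only $E_i^0$ has to be tested, and
$$E_i^0=\big(u_i^{H+1}+w_{ii}^Hu_i^1\big)\sum_{l=1}^Hw_{ii}^{H-l}a_{ii}^{l-1}.$$
This is a positive multiple of $S-(1-w_{ii}^H)Q_i$, which is negative under the condition in (i).

*Schedule II.* Here $u_i^2=a_{ii}u_i^1$ and $u_i^0=a_{ii}u_i^3$, so $u_i^1+u_i^3=S/(1+a_{ii})$. At $t\equiv0$, the difference in (9) equals $HS+u_j^1$. Therefore
$$(1+a_{ii}^2)u_i^1=\frac{a_{ii}^2S}{1+a_{ii}}+(1-a_{ii})HS+\sum_{j\ne i}\tilde a_{ij}u_j^1.$$
At a node minimizing $u_i^1$, the last sum is at least $(1-a_{ii})u_i^1$. It follows that
$$\min_iu_i^1\ge\frac{(1-a)HS}{2},\qquad\text{and}\qquad\min_iu_i^1\ge\frac S{a(1+a)^2}\ \text{ if }H=1.$$
The two quantities to be tested are
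$$E_i^3=\frac{(1+w_{ii}^3a_{ii})S}{1+a_{ii}}-(1-w_{ii}a_{ii})(1-w_{ii}^2)u_i^1,$$
$$E_i^0=(a_{ii}+w_{ii})\Big(\frac S{1+a_{ii}}-(1-w_{ii}^2)u_i^1\Big).$$
Both are negative if $(1-wa)(1-w^2)u_i^1>S$. This holds under the first condition in (ii). It also holds under the second, because $\frac{64}{81}\cdot\frac{27}{16}>1$. ∎

Theorems 1 and 2, together with (5) and (7), give the characterization.

**Corollary 1.** With exact gradients, the following are equivalent.

(i) For every schedule and every strongly convex problem (1), unstamped R-FAST converges to $x^\star$ for all sufficiently small $\gamma$.

(ii) At least one of $\mathcal G(W)$ and $\mathcal G(A^\top)$ has a single root.

**Remark 5.** Strongly connected graphs, as required in [6], [7], never satisfy (ii). The spanning-tree topologies that [1] admits for flexibility are thus also what allows the method to run without stamps.

### D. Damped Weights: Sharp Delay Margin

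Another possible remedy is to mix more slowly. Fix $W$ and $A$ with several roots each. For $\epsilon,\delta\in(0,1]$, run Algorithm 1 with
$$W_\epsilon=(1-\epsilon)I+\epsilon W,\qquad A_\delta=(1-\delta)I+\delta A.$$

**Theorem 3.** Let $\Lambda=\delta^{-1}\log(2+\delta/\epsilon)$. There are constants $c_0,C_0>0$, depending only on $W$ and $A$, with the following properties.

(i) Every lock-step schedule with delay at most $c_0\Lambda$ is descending.

(ii) Some lock-step schedule with delay at most $C_0\Lambda$ is ascending.

*Proof.* See Appendix B. ∎

**Remark 6.** The two graphs play symmetric roles in Corollary 1, but not here. A delay of $d$ rounds is absorbed by taking $\delta$ of order $1/d$. With $\delta=1$, it requires $\epsilon=e^{-\Theta(d)}$.

### E. Leaderless Methods: Exact State Dimension

A single root is a distinguished node. We now ask whether a different linear method could tolerate reordering while treating all nodes alike.

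Let $P$ be an irreducible, diagonalizable, doubly stochastic matrix with zero diagonal. Let $\nu$ be the number of its distinct eigenvalues other than $1$. For a scalar decision variable, consider lock-step methods with states $q_i^t\in\mathbb R^m$, equal to zero for $t\le0$:

$$\begin{aligned}\hat q_i^t&=\sum_jp_{ij}q_j^{\tau_{ij}(t)},\qquad x_i^t=\mathsf Cq_i^t+\mathsf D\hat q_i^t,\\q_i^{t+1}&=\mathsf Mq_i^t+\mathsf N\hat q_i^t-\gamma\mathsf B\nabla f_i(x_i^t).\end{aligned}\tag{10}$$

Here $\tau_{ij}(t)$ is the packet that $i$ reads from $j$. The five coefficient matrices may be designed for $P$, but they do not depend on $\gamma$ or on the schedule.

**Assumption 6 (Stable communication).** The powers of $\mathsf M+\mathsf N$ converge. The matrix $\mathsf M+\phi\mathsf N$ has spectral radius at most one for all complex $|\phi|\le1$.

This assumption concerns only the gradient-free protocol. Its second part is the usual frequency-domain test for constant delays. Apart from the initial value of $z$, R-FAST with $W=A=(I+P)/2$ belongs to this class, with the four states $(x,v,\gamma s,\gamma z)$.

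**Definition 2.** A method (10) *tolerates reordering* if the following holds for every lock-step schedule with bounded delay and every $b\in\mathbb R^n$. For $f_i(x)=\frac12(x-b_i)^2$ and all sufficiently small $\gamma$, every $x_i^t$ converges to $\frac1n\sum_jb_j$.

**Theorem 4.** A method of the form (10) that satisfies Assumption 6 and tolerates reordering exists if and only if $m\ge\nu$.

*Proof.* See Appendix C. ∎

**Remark 7.** With uniform weights, $\nu=\lfloor n/2\rfloor$ on the undirected ring and $\nu=n-1$ on the directed ring. For ordered schedules, four states suffice on every network by Remark 4. The schedule used in the lower bound redelivers old packets, which Assumption 3 permits.

## VI. A Worked Example

Take an undirected ring with all weights equal to $1/3$, and Schedule II with $H=1$. By symmetry, (4) and (8) reduce to scalar recursions. Their periodic solutions can be checked by substitution.

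| $t\bmod4$ | 1 | 2 | 3 | 0 |
|---|---|---|---|---|
| Clock increment $u^t$, in units of $3/59$ | 27 | 9 | −15 | −5 |
| Relative consensus weight $\psi^t$ | 1 | 3 | 9 | 3 |

The increments sum to $16$ units, so each tracker points along $\nabla F$ on average over time. Their weighted sum, however, is $27+27-135-15=-96$. The surviving packets are those sent just after an uphill step, and the network moves uphill.

## VII. Conclusion

Running sums preserve gradient information under reordering, but they need not preserve the direction in which the network moves. R-FAST can do without stamps exactly when one of its two graphs has a single root. Otherwise, damping gives a delay margin of order $\delta^{-1}\log(2+\delta/\epsilon)$, and a leaderless linear redesign needs one state per distinct nontrivial eigenvalue.

These results concern small step sizes and worst-case schedules, and we have not optimized the constants in (5) and (6). Whether independent random latencies can also reverse the descent remains open.

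## References

[1] Z. Zhu, Y. Tian, Y. Huang, J. Xu, and S. He, "R-FAST: Robust fully-asynchronous stochastic gradient tracking over general topology," arXiv:2307.11617, 2023.

[2] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Autom. Control*, vol. 31, no. 9, 1986.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[4] B. Lubachevsky and D. Mitra, "A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius," *J. ACM*, vol. 33, no. 1, 1986.

[5] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Autom. Control*, vol. 61, no. 6, 2016.

[6] Y. Tian, Y. Sun, and G. Scutari, "Achieving linear convergence in distributed asynchronous multiagent optimization," *IEEE Trans. Autom. Control*, vol. 65, no. 12, 2020.

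[7] A. Spiridonoff, A. Olshevsky, and I. C. Paschalidis, "Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions," *J. Mach. Learn. Res.*, vol. 21, 2020.

[8] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, no. 1, 2021.

[9] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic push-pull over time-varying digraphs," arXiv:2610.32422, 2026.

[10] S. Pu, "A robust gradient tracking method for distributed optimization over directed networks," in *Proc. IEEE CDC*, 2020.

[11] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," in *Proc. ACC*, 2019.

[12] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," arXiv:2104.01959, 2021.

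[13] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. ACC*, 2007.

[14] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

# Supplemental Material

Symbols introduced in an appendix are local to it.

## Appendix A. Proof of Proposition 1

As in [1], we measure progress over windows of iterations. Write $G^k=\nabla F(\bar x^k)$, $\Gamma^k=\mathbb E\|G^k\|^2$ and $\varepsilon_j^l=g_j^l-\nabla f_j(x_j^l)$. Fix $\lambda<1$ strictly larger than the rates in (P1) and (P3), assume $\gamma L\le1$, and put
$$X^k=\gamma\sum_{l<k}\lambda^{k-l}Z^l,\qquad U^k=\gamma\lambda^kR_0^2+\gamma^2L\sum_{l<k}\lambda^{k-l}\,\mathbb E(Z^l)^2.$$
By the Cauchy–Schwarz inequality, $L\,\mathbb E(X^k)^2\le CU^k$. In particular, $L\,\mathbb E\|x_i^k-\bar x^k\|^2\le CU^k$.

**Bounding the tracking error.** By (P1), $|\xi_i^k|\le C$ and $z_i^k=\xi_i^kG^k+e_i^k+\zeta_i^k$, where $\zeta_i^k=\sum_{l,j}\Theta_{ij}^{kl}\varepsilon_j^l$ and
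$$e_i^k=\sum_{l,j}\Theta_{ij}^{kl}\big(\nabla f_j(x_j^l)-\nabla f_j(\bar x^k)\big)+\sum_j\Big(\sum_l\Theta_{ij}^{kl}-\xi_i^k\Big)\nabla f_j(\bar x^k).$$
Bound $x_j^l-\bar x^l$ by (P3), and bound $\bar x^l-\bar x^k$ and $\bar x^k$ by (P2). After exchanging the sums, the larger rate $\lambda$ absorbs the resulting linear factor. We obtain $\|e_i^k\|\le C(\lambda^kR_0+LX^k)$, and hence
$$\gamma\,\mathbb E\|e_i^k\|^2\le CU^k.$$

**Bounding the noise.** Minkowski's inequality gives $\mathbb E\|\zeta_i^k\|^2\le C\sigma^2$. The noise $\zeta_i^k$ is correlated with $G^k$. However, $\varepsilon_j^l$ has mean zero given $\bar x^{l'}$, where $l'=\max(l-T,0)$, because it is sampled after that point is determined. We may therefore replace $G^k$ by $G^k-G^{l'}$ in $\mathbb E\langle G^k,\varepsilon_j^l\rangle$. With (P1) and (P2), this gives
$$\gamma\big|\mathbb E\langle G^k,\zeta_i^k\rangle\big|\le C\gamma^2L\sigma\sum_{l<k}\lambda^{k-l}\sqrt{\mathbb E(Z^l)^2}\le C\big(U^k+\gamma^2L\sigma^2\big).$$

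**One iteration.** The decomposition of $z_i^k$ yields
$$\gamma^2L\,\mathbb E(Z^k)^2\le C\gamma^2L(\Gamma^k+\sigma^2)+C\gamma LU^k.$$
For small $\gamma L$, it follows that
$$U^{k+1}\le\tfrac{1+\lambda}2U^k+C\gamma^2L(\Gamma^k+\sigma^2).\tag{11}$$
Smoothness and Young's inequality give, for any $\theta\in(0,1]$,
$$\big|\mathbb EF(\bar x^{k+1})-\mathbb EF(\bar x^k)+\gamma\alpha^k\Gamma^k\big|\le(\theta+C\gamma L)\gamma\Gamma^k+C_\theta U^k+C\gamma^2L\sigma^2.\tag{12}$$

**One window.** For $k\le l<k+N$, we have $\|G^l-G^k\|\le CLX^l$. Thus $\gamma|\Gamma^l-\Gamma^k|\le\theta\gamma\Gamma^k+C_\theta U^l$.

Let $\varsigma=1$ for a descending schedule and $\varsigma=-1$ for an ascending one. Put $\Sigma=\sum_{l=k}^{k+N-1}U^l$. Summing (12) and (11) over the window gives
$$\varsigma\big(\mathbb EF(\bar x^{k+N})-\mathbb EF(\bar x^k)\big)\le-(1-C\theta-C\gamma L)\gamma\Gamma^k+C_\theta\Sigma+C\gamma^2L\sigma^2,$$
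$$U^{k+N}-U^k\le-\tfrac{1-\lambda}2\Sigma+C\gamma L(\gamma\Gamma^k+\Sigma)+C\gamma^2L\sigma^2.$$
Choose $\theta$ with $C\theta\le1/4$. Next choose $C_1\ge2(C_\theta+2)/(1-\lambda)$, large enough that also $L\,\mathbb E\|x_i^k-\bar x^k\|^2\le C_1U^k$. For sufficiently small $\gamma L$, the quantity $V^k=\varsigma\,\mathbb EF(\bar x^k)+C_1U^k$ satisfies
$$V^{k+N}\le V^k-\tfrac\gamma2\Gamma^k-\Sigma+C\gamma^2L\sigma^2.\tag{13}$$

**Part (a).** Write $F^\star=F(x^\star)$. Since $\Gamma^k\ge2\mu(\mathbb EF(\bar x^k)-F^\star)$ and we may assume $\gamma\mu C_1\le1$, (13) gives
$$V^{k+N}-F^\star\le(1-\gamma\mu)(V^k-F^\star)+C\gamma^2L\sigma^2.$$
Also $V^0-F^\star=\Delta+C_1\gamma R_0^2$ and $\mathbb E\|x_i^k-x^\star\|^2\le C(V^k-F^\star)/\mu$. This proves (5) at multiples of $N$. For the other indices, (11), (12) and $\Gamma^k\le2L(\mathbb EF(\bar x^k)-F^\star)$ give
$$V^{k+1}-F^\star\le C(V^k-F^\star)+C\gamma^2L\sigma^2,$$
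which we apply fewer than $N$ times.

**Part (b).** For $l$ in the window starting at $k$, the $l$-th summand of (6) is at most $C(\Gamma^k+U^l/\gamma)$. Summing (13) over $\lceil K/N\rceil$ windows proves (6).

**Part (c).** For $\varsigma=-1$, inequality (13) is the descending inequality for $-F$, which proves the first claim.

If $F$ is strongly convex, put $Y^k=\mathbb EF(\bar x^k)-F^\star-C_1U^k$. Then (13) gives
$$Y^{k+N}\ge(1+\gamma\mu)Y^k-C\gamma^2L\sigma^2.$$
For small $\gamma$, we have $Y^0-C\gamma L\sigma^2/\mu\ge\Delta/2$. Hence $Y^k\ge\frac\Delta2(1+\gamma\mu)^{k/N}$ at multiples of $N$. Finally,
$$F(\bar x^k)-F^\star\le L\|x_i^k-x^\star\|^2+L\|x_i^k-\bar x^k\|^2,$$
so $Y^k\le L\,\mathbb E\|x_i^k-x^\star\|^2$. ∎

## Appendix B. Proof of Theorem 3

In this appendix, $C$, $c$ and $c_1$ depend only on the undamped matrices $W$ and $A$.

**Part (ii).** Put $\kappa=1-\max(w,a)$, with $w,a$ computed from the undamped matrices. The corresponding damped self-weights are at most $e^{-\kappa\epsilon}$ and $e^{-\kappa\delta}$. For $H=\lceil2\Lambda/\kappa\rceil$,
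$$2e^{-\kappa\delta H}\le\frac2{(2+\delta/\epsilon)^2}<\frac1{1+\delta/\epsilon}\le1-e^{-\epsilon/\delta}\le1-e^{-\kappa\epsilon H}.$$
By Theorem 2, Schedule I is ascending. Its delay is less than $4H\le C\Lambda$.

Part (i) needs a quantitative form of Lemma 1.

**Lemma 3.** Let $B\in\{W,\tilde A\}$, let $r$ be a root of $\mathcal G(B)$, and let $\beta\in(0,1]$. Consider lock-step averaging with the matrix $(1-\beta)I+\beta B$ and delay at most $d$. Put $\ell=d+\lceil1/\beta\rceil$. After $n\ell$ rounds, every stacked value puts weight at least $e^{-C\beta\ell}$ on the starting value of $r$. If inputs of size at most $I_0$ are added in each round, the spread never exceeds its initial value plus $CI_0\ell e^{C\beta\ell}$.

*Proof.* Let $\bar m$ be the least positive entry of $B$. Self-weights are at least $1-\beta+\beta\bar m\ge\bar m^\beta$. A product of at most $n\ell$ of them is thus at least $\theta=\bar m^{\beta n\ell}$.

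We claim that a node at distance $j$ from $r$ has weight at least $\theta(\bar m\theta)^j$ at all times in $[j\ell,n\ell]$. Indeed, each of the last $\lceil1/\beta\rceil$ rounds contributes at least $\theta\beta\bar m$ times a value of its parent that is at most $\ell$ rounds old. The claim follows by induction, and it gives the first statement because $\beta\ell\ge1$.

The spread therefore contracts by the factor $1-e^{-C\beta\ell}$ every $n\ell$ rounds. Superposing the inputs gives the second statement. ∎

From now on, $\ell=d+\lceil1/\delta\rceil$. The clock averages with $(1-\delta)I+\delta\tilde A$.

**Case 1: $\delta d\le c$.** The sequence $y_i^t-t$ follows the averaging recursion with inputs of size at most $\delta d$ and initial spread at most $d$. By Lemma 3, its spread stays at most $Cd$. Then (4) gives
$$y_i^{t+1}-y_i^t\ge1-C\delta d\ge\tfrac12$$
if $c$ is small. By Lemma 1, the schedule is descending.

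**Case 2: $\delta/\epsilon$ is large and $\delta d\le c\log(\delta/\epsilon)$.** Here $\epsilon d\le1$. With $\gamma=0$, step (S1) is an averaging recursion for $x$ with delay at most $d+1$. Lemma 3 gives $\psi_i^t\ge c_1$ for $i\in\mathcal R$. Moreover, (8) holds for every lock-step schedule and gives $\psi_i^{t+1}-\psi_i^t\le\epsilon$.

Let $Y^t$ be the minimum of the clock stack. By Lemma 3,
$$0\le y_i^t-Y^t\le\Omega\triangleq C\ell e^{C\delta\ell}.$$
For $t'\ge t$, we have $y_i^{t'+1}-Y^t\ge(1-\delta)(y_i^{t'}-Y^t)+1$. Iterating this inequality shows that $Y^{t+\ell}\ge Y^t+1/(2\delta)$.

Split $y_i=Y+(y_i-Y)$. The first part is nondecreasing, and we sum the second by parts. Over any $N$ consecutive rounds, this gives
$$\sum_t\psi_i^t\big(y_i^t-y_i^{t-1}\big)\ge\frac{c_1}{2\delta}\Big\lfloor\frac N\ell\Big\rfloor-(1+N\epsilon)\Omega.$$
The right side tends to infinity with $N$ provided that
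$$C\,\frac\epsilon\delta\,(\delta\ell)^2e^{C\delta\ell}<\frac{c_1}2.$$
Since $\delta\ell\le2+c\log(\delta/\epsilon)$, this holds when $c$ is small and $\delta/\epsilon$ exceeds a constant $C_2\ge2$.

For a sufficiently small $c_0$, Case 1 covers $\delta/\epsilon\le C_2$ and Case 2 covers $\delta/\epsilon>C_2$. This proves (i). ∎

## Appendix C. Proof of Theorem 4

### 1) Necessity

Suppose that $m<\nu$ and that the method tolerates reordering. Put
$$\mathsf G=\mathsf M+\mathsf N,\quad\Pi=\lim_t\mathsf G^t,\quad E=\operatorname{range}\Pi,\quad\mathsf N_0=\Pi\mathsf N|_E,\quad\bar{\mathsf C}=\mathsf C+\mathsf D.$$
Define the transfer function
$$\mathcal H(\zeta,\phi)=(\mathsf C+\phi\mathsf D)(\zeta I-\mathsf M-\phi\mathsf N)^{-1}\mathsf B.$$

**Step 1: Exact convergence forces a zero.** Use the schedule without delay. Let $b$ be an eigenvector of $P$ with eigenvalue $\phi$, treating real and imaginary parts separately if necessary. Then $x_i^t=b_ix^t$ for a scalar sequence $x^t$. The rational function $X(\zeta)=(1-\zeta^{-1})\sum_tx^t\zeta^{-t}$ satisfies
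$$X=\gamma\mathcal H(\zeta,\phi)(1-X).$$
By Abel's theorem, $X(\zeta)\to\lim_tx^t$ as $\zeta\downarrow1$.

For $\phi=1$, this limit is $1$. Thus $\mathcal H(\cdot,1)$ has a pole at $1$, which means that $\bar{\mathsf C}\Pi\mathsf B\ne0$. For each of the other $\nu$ eigenvalues, $b$ has mean zero, and so $\mathcal H(\zeta,\phi)\to0$.

Write $\mathcal H=\mathsf p/\mathsf d$ by Cramer's rule, and cancel the largest power of $\zeta-1$ dividing both polynomials. The polynomial $\mathsf p(1,\cdot)$ has degree at most $m$ and has $\nu>m$ roots, so it vanishes identically. Hence
$$\mathsf p=(\zeta-1)\tilde{\mathsf p},\qquad\mathsf d(1,\cdot)\not\equiv0.\tag{14}$$

**Step 2: The zero persists near $\phi=1$.** The eigenvalue $1$ of $\mathsf G$ is semisimple. By first-order perturbation theory [14, Ch. II, §2.3], the eigenvalues of $\mathsf G-\epsilon\mathsf N$ near $1$ are $1-\beta\epsilon+o(\epsilon)$, where $\beta$ runs over the eigenvalues of $\mathsf N_0$.

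The eigenvalues cancelled in Step 1 are identically $1$. Let $\zeta_1,\dots,\zeta_k$ be the remaining ones near $1$. By (14), none of them is identically $1$. Their Puiseux expansions therefore begin
$$\zeta_j=1-\beta_j\epsilon^{e_j}(1+o(1)),\qquad\beta_j\ne0,\quad e_j\ge1.$$
On each ray with $|\arg\epsilon|<\pi/2$, we have $|1-\epsilon|<1$ for small $\epsilon$. Assumption 6 then requires $\operatorname{Re}(\beta_j\epsilon^{e_j})\ge0$ on all these rays. This forces $e_j=1$ and $\beta_j>0$. In particular, the spectrum of $\mathsf N_0$ lies in $[0,\infty)$.

Fix $s>0$ and let $\epsilon\downarrow0$. Block inversion of $(I-\mathsf G)+\epsilon(sI+\mathsf N)$ on $E\oplus\ker\Pi$ gives
$$\epsilon\,\mathcal H(1+\epsilon s,1-\epsilon)\to h(s)\triangleq\bar{\mathsf C}(sI+\mathsf N_0)^{-1}\Pi\mathsf B.$$
By (14), the left side equals
$$s\cdot\frac{\epsilon^{2-k}\,\tilde{\mathsf p}(1+\epsilon s,1-\epsilon)}{\epsilon^{-k}\,\mathsf d(1+\epsilon s,1-\epsilon)}.$$
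The denominator tends to a nonzero multiple of $\prod_j(s+\beta_j)$. The numerators are thus polynomials in $s$ of bounded degree that converge for every $s>0$, so their limit is a polynomial. Since all $\beta_j>0$,
$$\lim_{s\downarrow0}h(s)=0.\tag{15}$$

**Step 3: A negative coefficient.** Put $c_j=\bar{\mathsf C}(I-\mathsf N_0)^j\Pi\mathsf B$ for $j\ge0$. We claim that some $c_j$ is negative. For small $\theta>0$,
$$\sum_{j\ge0}c_j\theta^j=\theta^{-1}h(\theta^{-1}-1),$$
and the right side is a rational function with no pole in $(0,1)$.

Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence is singular at that radius on the positive axis. If all $c_j\ge0$, the identity therefore holds on all of $(0,1)$. Letting $\theta\uparrow1$ and using (15) gives $\sum_jc_j=0$. This contradicts $c_0\ne0$. Fix $j$ with $c_j<0$.

**Step 4: An ascending schedule.** Take $b=\mathbf 1$ and use the same periodic schedule on all links, so that all nodes have the same state. Call the packet holding the state at the start of a period the *anchor*. A period begins with $\ell^2$ rounds without delay. It continues with $j$ blocks, each consisting of one round that reads the anchor and $\ell$ rounds without delay.

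Replace $-\gamma\nabla f_i$ by the constant input $1$. One period then maps $q$ to $\Phi_\ell q+\varphi_\ell$. The matrices $\Phi_\ell$ are bounded and fix $E$ pointwise, and $(I-\Pi)\Phi_\ell\to0$ as $\ell\to\infty$. For large $\ell$, the powers of $\Phi_\ell$ therefore converge geometrically to a projection $\Pi_\ell$ onto $E$. These projections are bounded in $\ell$.

Starting from $q=0$, the first $\ell^2$ rounds produce $\ell^2\Pi\mathsf B+O(1)$. Each block then maps the state $q'$ to $\mathsf G^\ell\mathsf Mq'+O(\ell)$. Since $\Pi\mathsf M=I-\mathsf N_0$ on $E$,
$$\ell^{-2}\varphi_\ell\to(I-\mathsf N_0)^j\Pi\mathsf B,\qquad\ell^{-2}\,\bar{\mathsf C}\Pi_\ell\varphi_\ell\to c_j<0.$$

Fix a large $\ell$. The output response to a unit input in round $t$ converges geometrically to a number $\omega^t$. This sequence is periodic, and its sum over a period is $\bar{\mathsf C}\Pi_\ell\varphi_\ell<0$.

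The common trajectory of the nodes thus satisfies (P1)–(P3) as a one-node system, with $z^t=g^t$, $\xi^t=1$ and gain $\omega^t$. By (7), it diverges for all sufficiently small $\gamma$. This contradicts Definition 2.

### 2) Sufficiency

It is enough to treat $m=\nu$. Let $\sum_{l=0}^\nu\kappa_l\phi^l$ be the real polynomial that equals $1$ at $\phi=1$ and vanishes at the other eigenvalues of $P$. Then $\sum_l\kappa_lP^l=\mathbf 1\mathbf 1^\top/n$. Each node keeps states $q_{(0)},\dots,q_{(\nu-1)}$ and runs
$$x=\sum_{l<\nu}\kappa_lq_{(l)}+\kappa_\nu\hat q_{(\nu-1)},$$
$$q_{(0)}^+=\tfrac12\big(q_{(0)}+\hat q_{(0)}\big)-\gamma\nabla f_i(x),\qquad q_{(l)}^+=\hat q_{(l-1)}\quad(1\le l<\nu).$$
The matrix $\mathsf M+\phi\mathsf N$ is triangular with diagonal $(1+\phi)/2,0,\dots,0$, so Assumption 6 holds.

Write $q_{(0),i}^t=-\gamma s_i^t$, and put $z_i^t=s_i^{t+1}-s_i^t$ and $\bar x^t=\frac1n\sum_iq_{(0),i}^t$. Then (P2) holds with $\omega_i^t=1/n$. The sequence $s$ follows the first recursion in (3), with $A=(I+P)/2$ and input $g_i^t$. The proof of Lemma 2 gives (P1) with $\xi_i^t=(y_i^{t+1}-y_i^t)/n$.

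The quantity multiplying $\kappa_l$ in $x_i^t$ is an average of values of $q_{(0)}$ that are at most $\nu(d+1)$ rounds old. Its total weight on node $j$ is $(P^l)_{ij}$. Replacing the old values by current ones turns $x_i^t$ into $\bar x^t$. The error is at most $C\gamma$ times the sum of $Z^{t'}$ over those rounds, which is (P3).

Finally, the gain is $n^{-2}\sum_i(y_i^{t+1}-y_i^t)$. It telescopes, so every schedule is descending by Lemma 2. Proposition 1(a) now gives convergence for all sufficiently small $\gamma$. ∎
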